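# Sharp Lower Bounds for Sub-Logarithmic Regret, Matched by Weighted Min-Max Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of an online regression algorithm need not grow with the number of rounds when some linear function has small cumulative loss. Moroshko and Crammer [14] proved such a bound by weighting the examples in the last-step min-max algorithm. We show how far bounds of this kind can be improved. For bounded inputs and labels in dimension $d$, we determine the min-max regret up to a factor $1-6/\sqrt d$, uniformly in the horizon, the norm $U$ of the competitor and its cumulative loss. The lower bound comes from an explicit adaptive sequence of inputs, and it is matched by giving all examples one common weight. When the competitor's loss is fixed and positive, the optimal regret grows as $d\ln U/\ln\ln U$, so it is sub-logarithmic in the norm as well. Finally, we study the multiplicative factor, which in [14] is proportional to the competitor's worst loss $S$ instead of the squared label bound $Y^2$. This improvement does not extend to weak regularization. There the best factor is asymptotically the logarithmic mean of $S$ and $Y^2$.

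## 1. Introduction

In online regression an algorithm sees inputs $x_t\in\mathbb R^d$ one at a time and predicts a real label $y_t$ for each, paying the square of its error. Its regret is the amount by which its cumulative loss exceeds that of a linear function $u$. For labels bounded by $Y$, the algorithm of Vovk [16] and Forster [6] has regret of order $dY^2\ln T$ after $T$ rounds. Orabona et al. [15] showed that $T$ can be replaced by the cumulative loss $L_T(u)$ of the competitor, which may be far smaller.

Moroshko and Crammer [14] introduced weights over the examples into Forster's last-step min-max problem. For inputs of norm at most one and a parameter $b>1$, their algorithm WEMM has regret at most

$$
b\|u\|^2+\frac{b}{b-1}\,Sd\left[1+\ln\left(1+\frac{L_T(u)}{Sd}\right)\right],\tag{1}
$$

where $S$ is the largest loss of $u$ on a single example. Neither this bound nor Forster's dominates the other. Forster's bound allows any $b>0$, and so can be made logarithmic in $\|u\|$, while (1) is at least quadratic in $\|u\|$. This raises two questions. What is the best possible regret in terms of the norm and the loss of the competitor? And can $S$ replace $Y^2$ when $b$ is small?

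We answer the first question, including the constant in high dimension. Take $Y=1$, and suppose that $\|u\|\le U$ and $L_T(u)\le L$. Let $M$ be the largest number satisfying

$$
M\ln\frac{M}{L+\lambda U^2}\;\le\; d_M\ln\left(1+\frac{M}{\lambda d_M}\right)\quad\text{for all }\lambda>0,\qquad d_M=\min\{d,M\}.\tag{2}
$$

We construct sequences on which every algorithm has regret at least $(1-6/\sqrt d)(M-L)$. We also show that weighted min-max prediction with a suitable constant weight has regret arbitrarily close to $M-L$, however long the sequence is. The same analysis covers a finite horizon. It shows in particular that, when only $T$ and $U$ are given, Forster's algorithm is optimal up to the same factor for all $T$ and $U$. To our knowledge the optimal constant was previously known only in limiting regimes, even in that case.

The answer to the second question is negative. In bounds that hold for all $b>0$, the factor $Y^2$ can be reduced to the logarithmic mean $(Y^2-S)/\ln(Y^2/S)$. This is optimal as $S/Y^2\to0$ and $d\to\infty$.

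## 2. Problem Setting

On round $t=1,\dots,T$ the algorithm receives $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then receives $y_t$. We write

$$
\ell_t(u)=(y_t-u^\top x_t)^2,\qquad L_T(u)=\sum_{t=1}^T\ell_t(u),\qquad R_T(u)=\sum_{t=1}^T(y_t-\hat y_t)^2-L_T(u).
$$

Throughout, $\|x_t\|\le1$ and $|y_t|\le1$. For $U>0$ and $L\ge0$ the min-max regret is

$$
\mathcal R(d,T,U,L)=\inf_{\rm alg}\ \sup\big\{R_T(u)\ :\ \|u\|\le U,\ L_T(u)\le L\big\},
$$

where the supremum is over both the sequence and the competitor $u$. The algorithm may depend on all four parameters. For a general label bound $Y$, rescaling gives the value $Y^2\mathcal R(d,T,U/Y,L/Y^2)$.

We work with deterministic algorithms. Replacing a random prediction by its mean does not increase the expected loss on any fixed sequence, so the lower bounds also hold for the expected regret of randomized algorithms.

We write $|A|$ for the determinant of a matrix, $(r)_+=\max\{r,0\}$ and $d_n=\min\{d,n\}$.

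## 3. A Weighted Min-Max Algorithm

Following [14], we give example $t$ a weight $a_t>0$, which may depend on the inputs seen so far. Starting from a positive definite matrix $A_0$, define

$$
A_t=A_{t-1}+a_tx_tx_t^\top,\qquad w_t=A_t^{-1}\sum_{j\le t}a_jy_jx_j,\qquad \bar y_t=w_{t-1}^\top x_t,
$$

$$
h_t=x_t^\top A_{t-1}^{-1}x_t,\qquad z_t=1+a_th_t=\frac{|A_t|}{|A_{t-1}|}.
$$

The algorithm and the adversary both rely on the following known identity; see [1] and the proof of Theorem 4 in [14]. A short proof appears in Appendix A.

**Lemma 1.** *We have $w_t=w_{t-1}+a_t(y_t-\bar y_t)A_t^{-1}x_t$, and*

$$
\min_u\Big(u^\top A_0u+\sum_{t=1}^Ta_t\ell_t(u)\Big)=\sum_{t=1}^T\frac{a_t}{z_t}(y_t-\bar y_t)^2 .
$$

*The minimum is attained at $u=w_T$.*

By the lemma, the part of the weighted last-step min-max objective that depends on round $t$ is

$$
(y_t-\hat y_t)^2-\frac{a_t}{z_t}(y_t-\bar y_t)^2 .
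$$

WEMM chooses weights for which this function is concave in $y_t$, whereas Forster's weights make it convex. We allow both cases within one sequence. The algorithm sets $A_0=bI$ for some $b>0$ and predicts

$$
\hat y_t=\min\{1,\ a_t/z_t\}\;\bar y_t .\tag{3}
$$

For $a_t=1$ this is the algorithm of Vovk and Forster. For $a_t=1/(1-h_t)$ we have $z_t=a_t$, and it is WEMM.

**Theorem 2.** *For any positive weights and any $u$, the predictions (3) satisfy*

$$
R_T(u)\le b\|u\|^2+\sum_{t=1}^T(a_t-1)\ell_t(u)+\sum_{t=1}^T\Big(1-\frac{a_t}{z_t}\Big)_+ .
$$

**Proof.** Fix a round, drop the index, and let $c=a/z$. If $c\ge1$ then $\hat y=\bar y$, and so $(y-\hat y)^2-c(y-\bar y)^2\le0$. If $c<1$ then

$$
(y-c\bar y)^2-c(y-\bar y)^2=(1-c)(y^2-c\bar y^2)\le1-c .
$$

Sum over the rounds and apply Lemma 1. ∎

Only rounds with $z_t>a_t$ contribute to the last sum. The next lemma lets us ignore the others.

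**Lemma 3.** *Let $A_0=bI$, and let $E$ be a set of $n\ge1$ rounds with $a_t\le a$ for all $t\in E$. Then*

$$
\prod_{t\in E}z_t\le\Big(1+\frac{an}{b\,d_n}\Big)^{d_n}\le\Big(1+\frac{an}{bd}\Big)^{d}.
$$

**Proof.** Delete from $A_{t-1}$ the terms of the rounds outside $E$, keeping the remaining weights unchanged. This can only increase $z_t$. The resulting product telescopes to $|I+H|$, where $H=b^{-1}\sum_{t\in E}a_tx_tx_t^\top$. The matrix $H$ has rank at most $d_n$ and trace at most $an/b$, so the first bound follows from the inequality of arithmetic and geometric means (AM-GM). The second holds because $(1+c/r)^r$ increases in $r$ for $c>0$. ∎

## 4. Analysis

The analysis has two parts. In Theorem 4 we bound the regret of (3) with a constant weight. In Theorem 5, our main result, we show that no algorithm can do appreciably better.

For $\lambda>0$ and real $n>0$ define

$$
D_\lambda(n)=d_n\ln\Big(1+\frac{n}{\lambda d_n}\Big),\qquad \phi_\lambda(n)=n\,e^{-D_\lambda(n)/n},\qquad \Psi(n)=\sup_{\lambda>0}\big(\phi_\lambda(n)-\lambda U^2\big),
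$$

and let $\phi_\lambda(0)=0$.

The function $D_\lambda$ is concave. Indeed, it is linear with slope $\ln(1+1/\lambda)$ up to $n=d$, and concave afterwards with initial slope $1/(1+\lambda)\le\ln(1+1/\lambda)$. The map $(n,D)\mapsto ne^{-D/n}$ is jointly convex and decreasing in $D$, so $\phi_\lambda$ is convex. Since $0<\phi_\lambda(n)\le n$ for all $n>0$,

$$
\text{every subgradient of }\phi_\lambda\text{ at a positive point lies in }(0,1].\tag{4}
$$

Hence $\Psi$ is non-decreasing and continuous. Letting $\lambda\to0$ shows that $\Psi\ge0$. For $n\le d$ we have $\phi_\lambda(n)=n\lambda/(1+\lambda)$, and therefore

$$
\Psi(n)=(\sqrt n-U)_+^2\qquad(n\le d).\tag{5}
$$

We may thus define

$$
M=\max\{n\in(0,T]:\Psi(n)\le L\},\qquad F(d,T,U,L)=M-\Psi(M).\tag{6}
$$

Either $M=T$, or else $\Psi(M)=L$ and $M$ is the number described in (2).

**Theorem 4.** *For all $d,T,U,L$ we have $\mathcal R(d,T,U,L)\le F(d,T,U,L)$. This bound is achieved to any accuracy by the predictions (3) with a constant weight $a\ge1$.*

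**Proof.** Use $a_t=a\ge1$ and $b=a\lambda$. Let $E=\{t:z_t>a\}$ and let $n$ be its size. By AM-GM and Lemma 3, $\sum_{t\in E}1/z_t\ge\phi_\lambda(n)$. Theorem 2 then gives

$$
R_T(u)\le a\lambda U^2+(a-1)L+n-a\phi_\lambda(n).\tag{7}
$$

Suppose first that $M=T$, and take $a=1$. By (4) the function $n-\phi_\lambda(n)$ is non-decreasing, so $R_T(u)\le\lambda U^2+T-\phi_\lambda(T)$. The infimum over $\lambda$ is $T-\Psi(T)=F$.

Suppose next that $M<T$, so that $F=M-L$. Take any $M'\in(M,T]$. Since $\Psi(M')>L$, some $\lambda$ satisfies $\phi_\lambda(M')\ge L+\lambda U^2$. Choose $a$ so that $1/a$ is a subgradient of $\phi_\lambda$ at $M'$. Then $a\ge1$ by (4), and $n-a\phi_\lambda(n)\le M'-a\phi_\lambda(M')$ for every $n$. Substituting in (7),

$$
R_T(u)\le M'-L+a\big(L+\lambda U^2-\phi_\lambda(M')\big)\le M'-L .
$$

Let $M'$ decrease to $M$. ∎

**Theorem 5.** *For all $d,T,U,L$,*

$$
\mathcal R(d,T,U,L)\ \ge\ \Big(1-\frac6{\sqrt d}\Big)F(d,T,U,L).
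$$

*If $M\le d$, then $\mathcal R=F$.*

The proof of Theorem 4 tells the adversary what it has to achieve. The inputs must have unit norm and end up spread evenly over all directions. All the ratios $z_t$ must be equal. Each input must be orthogonal to the current vector $w_{t-1}$. Finally, the competitor must use up both budgets $U$ and $L$. The usual choice of cycling through the coordinate vectors fails, because its ratios $z_t$ decrease with time.

We meet these requirements, apart from a small loss of dimension, in three lemmas. The first two construct unit inputs with equal ratios. The third adds orthogonality and fixes the norm of the competitor. In all three, $p\ge1$ and $\lambda>0$ are fixed, and

$$
z=\Big(1+\frac p\lambda\Big)^{1/p},\qquad \nu=\frac{1}{z\lambda(\lambda+p)} .\tag{8}
$$

The parameter $p$ is the number of rounds spent per dimension. Each eigenvalue will rise from $\lambda$ to $\lambda+p$. Moving two eigenvalues at a time lets us prescribe their sum and their product together.

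**Lemma 6.** *There is a continuous non-decreasing function $s$ on $\mathbb R$, equal to $\lambda$ on $(-\infty,0]$ and to $\lambda+p$ on $[2p,\infty)$, such that for $0\le\tau\le p$,*

$$
s(\tau)+s(\tau+p)=s(0)+s(p)+\tau,\qquad s(\tau)\,s(\tau+p)=s(0)\,s(p)\,z^\tau .
$$

**Proof.** The function $g(\alpha)=\ln(\alpha/\lambda)-(\alpha-\lambda)\ln z$ is strictly concave and vanishes at $\lambda$ and at $\lambda+p$. Let $\mu$ be its maximizer. For $\alpha\in[\lambda,\mu]$, let $\beta(\alpha)$ be the unique point of $[\mu,\lambda+p]$ with

$$
g(\alpha)+g(\beta(\alpha))=g(\mu).\tag{9}
$$

Then $\beta$ is continuous and increasing, with $\beta(\lambda)=\mu$ and $\beta(\mu)=\lambda+p$. Consequently $\tau=\alpha+\beta(\alpha)-\lambda-\mu$ is a continuous increasing bijection from $[\lambda,\mu]$ onto $[0,p]$. Set $s(\tau)=\alpha$ and $s(\tau+p)=\beta(\alpha)$. Both definitions give $s(p)=\mu$.

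The first identity is the definition of $\tau$. Equation (9) can be rewritten as $\ln\frac{\alpha\beta(\alpha)}{\lambda\mu}=\tau\ln z$, which is the second. ∎

To turn eigenvalues into inputs we use the classical converse of the interlacing theorem [9, Section 4.3]; see also [3]. It states that if a real symmetric matrix $B$ has eigenvalues $\alpha_1,\dots,\alpha_k$ and

$$
\beta_1\ge\alpha_1\ge\beta_2\ge\alpha_2\ge\dots\ge\beta_k\ge\alpha_k,\tag{10}
$$

then $B+vv^\top$ has eigenvalues $\beta_1,\dots,\beta_k$ for some $v\in\mathbb R^k$.

**Lemma 7.** *Let $n_1,\dots,n_N$ be positive numbers and let $k=2+\lceil N/p\rceil$. There are a $k\times k$ matrix $B_0\succeq\lambda I$ and unit vectors $v_1,\dots,v_N\in\mathbb R^k$ such that, with $B_i=B_{i-1}+v_iv_i^\top$ and $q_i=B_i^{-1}v_i$,*

$$
\frac{|B_i|}{|B_{i-1}|}=z\quad(1\le i\le N),\qquad\quad \sum_{i=1}^Nn_i\|q_i\|^2=\nu\sum_{i=1}^Nn_i .
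$$

**Proof.** Let $s_j(\tau)=s(\tau-jp)$ for $j=0,\dots,k-1$. On an interval $[jp,(j+1)p]$ with $1\le j\le k-1$, only $s_{j-1}$ and $s_j$ vary. By Lemma 6 and continuity, both

$$
\sum_js_j(\tau)-\tau\qquad\text{and}\qquad z^{-\tau}\prod_js_j(\tau)\tag{11}
$$

are constant on $[p,kp]$.

Fix a starting time $\tau_0\in[p,2p]$, to be chosen below, and note that $\tau_0+N\le kp$. Let $B_0$ be diagonal with entries $s_j(\tau_0)$. Since $s$ is non-decreasing and $p\ge1$, we have $s_j(\tau)\le s_j(\tau+1)$ for all $j$, and $s_j(\tau+1)\le s_{j-1}(\tau)$ for $j\ge1$. This is condition (10). We can therefore choose $v_1,\dots,v_N$ in turn so that $B_i$ has eigenvalues $s_j(\tau_0+i)$.

By (11), each step increases the trace by one and multiplies the determinant by $z$. Thus $\|v_i\|=1$, and the first claim holds.

It remains to choose $\tau_0$. Let $f(\tau)=\sum_j1/s_j(\tau)$. The Sherman–Morrison formula gives $B_{i-1}^{-1}-B_i^{-1}=z\,q_iq_i^\top$. Taking traces,

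$$
z\|q_i\|^2=f(\tau_0+i-1)-f(\tau_0+i).\tag{12}
$$

For $p\le\tau\le(k-1)p$ the difference $f(\tau)-f(\tau+p)$ telescopes:

$$
f(\tau)-f(\tau+p)=\frac1{s(\tau-(k-1)p)}-\frac1{s(\tau+p)}=\frac1\lambda-\frac1{\lambda+p}=pz\nu .
$$

Since $p+N\le(k-1)p$, the integral of (12) over $\tau_0\in[p,2p]$ equals

$$
\int_{p+i-1}^{p+i}\big(f(\tau)-f(\tau+p)\big)\,d\tau=pz\nu .
$$

So $\sum_in_i\|q_i\|^2$ is a continuous function of $\tau_0$ whose mean over $[p,2p]$ is $\nu\sum_in_i$. It takes this value at some $\tau_0$. ∎

The inputs of Lemma 7 leave no freedom to enforce orthogonality. We create that freedom by running $m$ copies of them side by side, and giving up two of the $m$ available directions in each stage.

**Lemma 8.** *Let $n\ge1$ and $m\ge3$ be integers, and set $N=\lceil n/(m-2)\rceil$ and $k=2+\lceil N/p\rceil$. There is a rule that chooses unit inputs $x_t\in\mathbb R^{km}$, each as a function of the earlier labels, with the following property. For every label sequence in $\{-1,+1\}^n$, some $u$ satisfies*

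$$
\|u\|^2=n\nu,\qquad L_n(u)\le n\Big(\frac1z-\lambda\nu\Big).
$$

**Proof.** Write $n=n_1+\dots+n_N$ with integers $1\le n_i\le m-2$, and take $B_i,v_i,q_i$ from Lemma 7. Identify $\mathbb R^{km}$ with the $k\times m$ matrices under the Frobenius inner product, and set $W_0=0$.

In stage $i$, choose orthonormal vectors $e_{i,1},\dots,e_{i,n_i}\in\mathbb R^m$ that are orthogonal to both $W_{i-1}^\top v_i$ and $W_{i-1}^\top q_i$. This is possible because $n_i\le m-2$. Present the unit inputs $v_ie_{i,j}^\top$ one after another, and let $y_{i,j}\in\{-1,+1\}$ be their labels. Then put

$$
\xi_i=\sum_jy_{i,j}e_{i,j},\qquad \eta_i=W_{i-1}^\top v_i+\xi_i,\qquad W_i=W_{i-1}+q_i\xi_i^\top .
$$

The competitor is $u=W_N$.

We first compute its norm. We have $\|\xi_i\|^2=n_i$ and $q_i^\top W_{i-1}\xi_i=0$, so

$$
\|W_i\|^2=\|W_{i-1}\|^2+n_i\|q_i\|^2 .
$$

Lemma 7 now gives $\|u\|^2=n\nu$.

For the loss, apply Lemma 1 to each of the $m$ columns, with initial matrix $B_0$, unit weights and inputs $v_i$. The labels for column $c$ are the $c$-th coordinates of the vectors $\eta_i$. The recursion in Lemma 1 is then exactly the recursion for $W_i$, and the prediction errors are the coordinates of $\xi_i$. Summing over the columns,

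$$
\operatorname{Tr}(W_N^\top B_0W_N)+\sum_i\|\eta_i-W_N^\top v_i\|^2=\sum_i\frac{\|\xi_i\|^2}{z}=\frac nz .\tag{13}
$$

Since $e_{i,j}$ is orthogonal to $W_{i-1}^\top v_i$, we have $y_{i,j}=e_{i,j}^\top\eta_i$. The loss of $u$ in stage $i$ is therefore

$$
\sum_j\big(e_{i,j}^\top(\eta_i-W_N^\top v_i)\big)^2\le\|\eta_i-W_N^\top v_i\|^2 .
$$

As $B_0\succeq\lambda I$, equation (13) yields $\lambda\|u\|^2+L_n(u)\le n/z$. ∎

We can now prove the lower bound.

**Proof of Theorem 5.** In both cases below the adversary plays $n\le T$ rounds with labels $\pm\theta$, where $\theta\le1$. It picks the sign so that $y_t\hat y_t\le0$, which forces the algorithm to lose at least $n\theta^2$. Any remaining rounds have $x_t=0$ and $y_t=0$.

*Case $M\le d$.* Use $n=\lceil M\rceil$ orthonormal inputs and $\theta^2=M/n$. The vector $u=\min\{1,U/\sqrt M\}\sum_ty_tx_t$ has norm at most $U$. By (5) its loss is $(\sqrt M-U)_+^2=\Psi(M)\le L$. The regret is at least $M-\Psi(M)=F$.

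*Case $M>d$.* We may assume $d>36$, since otherwise the claim is trivial. Set $p=M/d>1$. As $\lambda$ goes from $0$ to $\infty$, the quantity $\nu$ in (8) goes continuously from $\infty$ to $0$. Choose $\lambda$ with $\nu=U^2/M$. Since $\phi_\lambda(M)=M/z$,

$$
M\Big(\frac1z-\lambda\nu\Big)=\phi_\lambda(M)-\lambda U^2\le\Psi(M).\tag{14}
$$

Let

$$
m=\Big\lceil\sqrt{d/2}\,\Big\rceil,\qquad \gamma=\Big(1-\frac2m\Big)\Big(1-\frac{4m}d\Big),\qquad n=\lceil\gamma M\rceil,\qquad\theta^2=\frac{\gamma M}n .
$$

Expanding the product gives $\gamma\ge1-4\sqrt{2/d}\ge1-6/\sqrt d>0$. Also $\gamma<1$, so $n\le T$.

The parameters of Lemma 8 satisfy $N=\lceil\gamma M/(m-2)\rceil$ and

$$
k\le3+\frac Np\le4+\frac{\gamma d}{m-2}=\frac dm ,
$$

so its inputs fit in $\mathbb R^d$. Feed the signs of the labels to the rule of Lemma 8, and multiply the resulting competitor by $\theta$. By (14),

$$
\|u\|^2=\gamma M\nu\le U^2,\qquad L_T(u)\le\gamma\Psi(M)\le L .
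$$

The algorithm loses at least $\gamma M$, so $R_T(u)\ge\gamma(M-\Psi(M))=\gamma F$. ∎

Since $\Psi(n)\to\infty$, the value $F$ does not depend on $T$ once $T$ is large. Call this value $F_\infty$. The next corollary evaluates the formula in several regimes, and is proved in Appendix B.

**Corollary 9.**

1. *If $L\ge T\ge d$, then*
$$
F=\inf_{b>0}\Big\{bU^2+T\Big[1-\Big(1+\frac T{db}\Big)^{-d/T}\Big]\Big\},
$$
*and the expression in braces bounds the regret of Forster's algorithm with parameter $b$.*
2. *If $U+\sqrt L<\sqrt d$, then $F_\infty=U^2+2U\sqrt L$.*
3. *For fixed $d$ and $U$, as $L\to\infty$, $\;F_\infty=d\ln(LU^2/d^2)+d+o(1)$.*
4. *For fixed $d$ and $L>0$, as $U\to\infty$, $\;F_\infty=(2d+o(1))\ln U/\ln\ln U$.*

Table 1 sets the result beside the earlier upper bounds.

| Algorithm | Bound on the regret | Supremum over $T$, as $U\to\infty$ |
|---|---|---|
| Cesa-Bianchi et al. [4] | $U^2+2U\sqrt L$ | at least $U^2$ |
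| Vovk [16], Forster [6] | $bU^2+d\ln\big(1+\frac T{db}\big)$ | infinite |
| Orabona et al. [15], as quoted in [14] | $2U^2+d(U+1)^2\ln\big(1+\frac{2U^2+L}{d(U+1)^2}\big)$ | at least $U^2$ |
| WEMM [14] | equation (1) | at least $U^2$ |
| Theorem 4 | $F(d,T,U,L)$ | $(2d+o(1))\ln U/\ln\ln U$ |

*Table 1: Regret bounds for $Y=1$. In the last column $d$ and $L>0$ are fixed.*

By Theorem 5, no bound that depends only on $d,T,U,L$ and $Y$ can improve the last row by more than a factor $1-6/\sqrt d$, at any value of the parameters. Some dependence of this factor on $d$ is unavoidable. For $d=1$ and $L=T$, the value $F$ tends to $T$ as $U\to\infty$, while the min-max regret remains $O(\ln T)$ [5].

The bound (1) can still be smaller than $F$, because it uses the additional quantity $S$. We turn to this quantity next.

## 5. Learning with a Small Worst-Case Loss

In this section the competitor satisfies $\ell_t(u)\le S$ on every round, for a given $0<S<1$. Define

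$$
\kappa=\frac{1-S}{\ln(1/S)},\qquad \rho=1+\frac1{\sqrt S},\qquad \kappa'=\frac{1-S}{2\ln\rho}.
$$

Note that $\kappa'/\kappa\to1$ as $S\to0$.

When $b\le1$ we may have $h_t\ge1$, and then the weight used by WEMM is undefined or negative. We keep that weight for small $h_t$, use Forster's weight for large $h_t$, and interpolate between them:

$$
a_t=\begin{cases}1/(1-h_t)&\text{if }h_t\le1-S,\\[2pt] (1-S)/(Sh_t)&\text{if }1-S<h_t<(1-S)/S,\\[2pt] 1&\text{if }h_t\ge(1-S)/S.\end{cases}\tag{15}
$$

**Theorem 10.** *Let $b>0$, and suppose $\ell_t(u)\le S$ for all $t$. The predictions (3) with the weights (15) satisfy*

$$
R_T(u)\le b\|u\|^2+\kappa\,d\ln\Big(1+\frac T{Sdb}\Big).
$$

*If $S\le1/2$ then, with $K=1/(Sb)$, they also satisfy*

$$
R_T(u)\le b\|u\|^2+\kappa\,d\ln\big(1+2K\log_2(4+K)\big)+Sd\log_2\Big(1+\frac{2\lceil L_T(u)/S\rceil}{db}\Big).
$$

**Proof.** All the weights lie in $[1,1/S]$. We claim that the contribution of round $t$ to the bound of Theorem 2 satisfies

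$$
(a_t-1)\ell_t(u)+(1-a_t/z_t)_+\le\kappa\ln z_t .\tag{16}
$$

We check the three cases of (15).

- In the first case $z_t=a_t\in[1,1/S]$, and the left side is at most $S(z_t-1)$. This linear function agrees with the concave function $\kappa\ln z_t$ at both ends of the interval.
- In the second case $z_t=1/S$, and the left side is at most $(a_t-1)S+1-a_tS=1-S=\kappa\ln z_t$.
- In the third case $z_t\ge1/S$, and the left side is $1-1/z_t$. The ratio $(1-1/z)/\ln z$ is decreasing, and equals $\kappa$ at $z=1/S$.

Summing (16) and applying Lemma 3 gives the first bound.

For the second bound, suppose that $rd$ rounds have $z_t\ge2$. Lemma 3 gives $2^r\le1+rK$. If $r\ge4$ then $r\le2^{r/2}$, and so $2^{r/2}\le1+K$. In all cases, therefore, $r\le2\log_2(4+K)$. By (16) and Lemma 3 these rounds contribute at most $\kappa d\ln(1+rK)$, which gives the middle term.

The other rounds have $z_t<2\le1/S$. They fall in the first case of (15) and contribute $\sum(z_t-1)\ell_t(u)$. As in Lemma 7 of [14], this sum is at most $S\sum_{t\in E}(z_t-1)$, where $E$ consists of the $\lceil L_T(u)/S\rceil$ such rounds with the largest $z_t$, or of all of them if there are fewer. Now use $z-1\le\log_2z$ on $[1,2]$, and Lemma 3 with $a=2$. ∎

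Thus the term of order $Sd\ln L_T(u)$ in (1) survives for all $b>0$, but it is joined by a term of about $\kappa d\ln(1/b)$. The next theorem shows that this new term is necessary.

**Theorem 11.** *Let $d\ge2$, $0<b\le1$, $J=1+\big\lfloor\frac{\ln(1/b)}{2\ln\rho}\big\rfloor$ and $T=(d-1)J$. For every algorithm there are a sequence of length $T$ and a vector $u$ such that $\ell_t(u)\le S$ for all $t$, $\;b\|u\|^2\le8d$, and*

$$
R_T(u)\ge(1-S)T\ge\kappa'(d-1)\ln(1/b).
$$

**Proof.** Let $\sigma=\sqrt S$ and $\omega=(1+\sigma)\sqrt{2/b}$, and let $e_1,\dots,e_d$ be the coordinate vectors. Fix $u_d=\omega$. Each of the other coordinates is determined in $J$ rounds.

For coordinate $j$ we maintain an interval $[c-\delta,c+\delta]$ of candidate values, starting from $[-\omega,\omega]$. Present the input

$$
x=\frac{1+\sigma}\delta\Big(e_j-\frac c\omega e_d\Big),
$$

and choose $y\in\{-1,+1\}$ with $y\hat y\le0$. As $u_j$ runs over the current interval, $u^\top x=(1+\sigma)(u_j-c)/\delta$ runs over $[-1-\sigma,1+\sigma]$. So the values with $|u^\top x-y|\le\sigma$ form a subinterval of half-width $\delta/\rho$, and this becomes the new interval.

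After $i\le J-1$ such steps we have $\delta=\omega\rho^{-i}$ and $|c|\le\omega$. The next input therefore has $\|x\|\le\sqrt b\,\rho^i\le1$, as required.

Take each $u_j$ in its final interval. On every round the algorithm loses at least $1$ and $u$ loses at most $S$. Finally, $b\|u\|^2\le bd\omega^2\le8d$. ∎

Let $C(d,S)$ be the best multiplicative factor that is valid for all $b$. That is, it is the infimum of the numbers $C$ for which there is a constant $C'$ such that, for every $b>0$ and every $T$, some algorithm guarantees

$$
R_T(u)\le b\|u\|^2+Cd\ln(1+T/b)+C'\qquad\text{whenever }\max_t\ell_t(u)\le S .
$$

**Corollary 12.** *Let $d\ge2$.*

1. *$(1-1/d)\,\kappa'\le C(d,S)\le\kappa$.*
2. *For fixed $L>0$, as $U\to\infty$,*
$$
\big(2(d-1)-o(1)\big)\frac{\ln U}{\ln\ln U}\ \le\ \sup_T\mathcal R(d,T,U,L)\ \le\ \big(2d+o(1)\big)\frac{\ln U}{\ln\ln U}.
$$

**Proof.** The upper bound in part 1 follows from Theorem 10. For the lower bound let $b\to0$ in Theorem 11. There $T=O(\ln(1/b))$, so $\ln(1+T/b)=(1+o(1))\ln(1/b)$.

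The upper bound in part 2 follows from Theorem 4 and Corollary 9. For the lower bound use Theorem 11 with $b=8d/U^2$ and $S=1/\ln U$. Then $\|u\|\le U$, $\;T=(2(d-1)+o(1))\ln U/\ln\ln U$, and $L_T(u)\le ST\to0$. ∎

For example, if $S$ is one percent of $Y^2$, then in high dimension the best factor lies between $0.206\,Y^2$ and $0.215\,Y^2$. This is well below Forster's factor $Y^2$, but more than twenty times $S$.

## 6. Related work

Cesa-Bianchi, Long and Warmuth [4] obtained the optimal dimension-free loss bound $(U+\sqrt L)^2$ for gradient descent. It corresponds to the case $M\le d$ of our theorems. Logarithmic bounds in finite dimension are due to Vovk [16], Azoury and Warmuth [1] and Forster [6]. Orabona et al. [15] introduced bounds that are logarithmic in the loss of the competitor, and showed that this order cannot be improved in general. The weighted min-max formulation and the factor $S$ are due to Moroshko and Crammer [14], and Theorem 2 combines their calculation with Forster's.

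Vovk [16] proved the lower bound $(d-\varepsilon)Y^2\ln T-C_\varepsilon$. Gaillard et al. [8] sharpened it to $dY^2(\ln T-3-\ln d-\ln\ln T)$ for unrestricted competitors. These results identify the leading constant as $T\to\infty$ with $d$ fixed, and in that limit their constant is better than that of Theorem 5. Mayo et al. [13] gave lower bounds with an explicit dependence on $U$, up to constant factors. Exact min-max strategies were found by Bartlett et al. [2] and by Malek and Bartlett [12], under compatibility conditions on the inputs. These lower bounds and strategies do not take a budget on the competitor's loss into account.

The closest construction to ours is that of Chen et al. [5]. They showed that for $d\ge2$ the regret against unrestricted competitors can be $(1-\varepsilon)T$. Their adversary chooses inputs of constant leverage that cancel the cross term with the current estimate, and Lemma 8 uses the same principle. Their result corresponds to the limit $U\to\infty$, in which the lengths of the inputs are immaterial. For finite $U$ and $L$ one must also keep the inputs at unit length, spread them evenly, and fix the norm of the competitor. Lemmas 6–8 provide this control.

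Building vectors from a prescribed sequence of interlacing spectra is the method of eigensteps of Cahill et al. [3]. Equalizing successive determinant ratios, with no constraint on the lengths of the vectors, is the subject of the geometric mean decomposition of Jiang et al. [10]. The adversary of Theorem 11 adapts the binary search lower bound for thresholds of Littlestone [11]. Foster et al. [7] used such a search to show that a logarithmic dependence on the norm is needed in logistic regression.

## 7. Summary and Conclusions

We determined the min-max regret of online linear regression in terms of the dimension, the horizon, and the norm and cumulative loss of the competitor, up to a factor $1-6/\sqrt d$. Weighting the examples is enough to attain it, and a single common weight suffices. We also showed that, for weak regularization, a bound $S$ on the competitor's worst loss reduces the multiplicative factor only to about the logarithmic mean of $S$ and $Y^2$.

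Some gaps remain. The factor in Theorem 5 is informative only for $d>36$, and we do not know whether it can be improved to $1-O(1/d)$. The two bounds on $C(d,S)$ meet only in the limit of small $S$ and large $d$. Finally, unlike those of WEMM, our weights are tuned using the problem parameters, and it would be interesting to attain the same constants without this knowledge.

## Appendix A. Proof of Lemma 1

Let $Q_t(u)=u^\top A_0u+\sum_{j\le t}a_j\ell_j(u)$. This quadratic function is minimized at $w_t$, and

$$
Q_t(u)=Q_t(w_t)+(u-w_t)^\top A_t(u-w_t).
$$

Write $v=u-w_{t-1}$ and $r=y_t-\bar y_t$. Then

$$
Q_t(u)=Q_{t-1}(w_{t-1})+v^\top A_tv-2a_tr\,x_t^\top v+a_tr^2 .
$$

The minimum is at $v=a_trA_t^{-1}x_t$, which is the stated recursion. Using $A_t^{-1}x_t=A_{t-1}^{-1}x_t/z_t$,

$$
Q_t(w_t)-Q_{t-1}(w_{t-1})=a_tr^2\Big(1-\frac{a_th_t}{z_t}\Big)=\frac{a_t}{z_t}r^2 .
$$

Sum over $t$, starting from $Q_0(w_0)=0$. ∎

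## Appendix B. Proof of Corollary 9

*Part 1.* We have $\Psi(T)\le T\le L$, so $M=T$. The claim is the first case in the proof of Theorem 4, where $a=1$ and $b=\lambda$.

*Part 2.* By (5) and the monotonicity of $\Psi$, $\;M=(U+\sqrt L)^2$.

*Part 3.* By definition,

$$
n-\Psi(n)=\inf_{\lambda>0}\big\{\lambda U^2+n\big(1-e^{-D_\lambda(n)/n}\big)\big\}.
$$

Let $n\to\infty$. The choice $\lambda=d/U^2$ bounds the infimum by $d+d\ln(nU^2/d^2)+o(1)$.

For the reverse inequality, first take $\lambda\ge1/n$. Then $D_\lambda(n)=O(\ln n)$ uniformly in $\lambda$, so the expression in braces is at least

$$
\lambda U^2+d\ln\frac n{d\lambda}-o(1)\ \ge\ d+d\ln\frac{nU^2}{d^2}-o(1).
$$

For $\lambda<1/n$ its second term is at least the value of that term at $\lambda=1/n$, which is $2d\ln n-O(1)$. Hence $n-\Psi(n)=d+d\ln(nU^2/d^2)+o(1)$. Since $\Psi(M)=L$, it follows that $M/L\to1$, and the claim follows.

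*Part 4.* Let $n=2c\ln U/\ln\ln U$ for a constant $c>0$. If $c>d$, the choice $\lambda=U^{-2}$ gives

$$
\Psi(n)\ge n(1+nU^2/d)^{-d/n}-1=(\ln U)^{1-d/c+o(1)}-1\to\infty ,
$$

so eventually $M<n$.

Suppose $c<d$. For $\lambda\ge n/U^2$ we have $\phi_\lambda(n)-\lambda U^2\le0$. For smaller $\lambda$,

$$
\phi_\lambda(n)\le n(1+U^2/d)^{-d/n}=(\ln U)^{1-d/c+o(1)}\to0 .
$$

So eventually $\Psi(n)\le L$ and $M\ge n$. Since $F_\infty=M-L$, the claim follows. ∎
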